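\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{On the Complexity of Nonuniform Coordinate Descent:\\
A Proof by One Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the complexity theorem of Richt\'arik and
Tak\'a\v{c} for `NSync, a parallel coordinate descent method with arbitrary
sampling. The assumptions and constants are unchanged. The usual argument
derives two estimates for a weighted norm of the gradient and then eliminates
that norm. We need neither estimate. The step of `NSync minimizes an upper
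model of the objective, and \emph{one substitution} into this model yields the
contraction. The lower bound on the complexity constant follows by adding $n$
inequalities.
\end{abstract}

\section{Introduction}

Let $\phi$ be a differentiable and strongly convex function. For the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\phi(x),
\end{equation}
Richt\'arik and Tak\'a\v{c} \cite{NSync} introduced the following method.

\begin{algorithm}[h!]
\caption{(`NSync \cite{NSync})}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0\in\R^n$, weights $w_1,\dots,w_n>0$, the law of a
random set $\hat S\subseteq[n]:=\{1,\dots,n\}$
\FOR{$k=0,1,2,\dots$}
\STATE Draw a fresh copy of $\hat S$, independent of the past
\STATE Set $x^{k+1}=x^k-\sum_{i\in\hat S}\frac{1}{w_i}\nabla_i\phi(x^k)\,e^i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $e^1,\dots,e^n$ is the standard basis and $\nabla_i\phi$ is the $i$-th
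partial derivative. The law of $\hat S$ is arbitrary, so the probabilities
$p_i:=\Prob(i\in\hat S)$ may differ. The main result of \cite{NSync},
Theorem~3 there and here, says how many iterations suffice to solve
\eqref{eq:P} to a given accuracy and confidence.

We prove it by comparing the method with a competitor who knows the minimizer
$x^*$. To cover, on average, a fraction $\mu$ of the way from $x$ to $x^*$, the
competitor moves each sampled coordinate by $\mu(x_i^*-x_i)/p_i$. Strong
convexity bounds the progress of this step directly, and the guarantee for
`NSync is at least as good.

\paragraph{Literature.}
The proof in \cite{NSync} follows Polyak \cite{Polyak}: the squared norm of the
gradient bounds the decrease from below and the optimality gap from above. The
second bound is the Polyak--\L{}ojasiewicz (PL) inequality. This scheme is
applied to coordinate descent in \cite{Nes12,KNS,CR}, and it is the simplest
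earlier route to the theorem that we know. The very short version in
\cite[Theorem 3]{KNS} treats serial uniform sampling and takes the PL
inequality as a hypothesis. Linear rates for arbitrary sampling are also proved
in \cite{SV}, within a more general proximal theory.

The ideas we use are not new. Testing an upper model at a point between the
iterate and the solution is standard in composite optimization; see
\cite{Nes13} and \cite[Lemmas 3 and 5]{UCDC}. Test steps scaled by $1/p_i$
occur in the analysis of dual coordinate ascent in \cite{ZZ,Quartz}, which
builds on \cite{SDCA} and is the closest precedent for our argument. The same
scaling appears in \cite{ALPHA}. Our contribution is to observe that, in the
setting of \cite{NSync}, such a step aimed at $x^*$ gives the exact constant
with no intermediate result. We have not seen the theorem proved in this way.

\section{Analysis}

We work under the two assumptions of \cite{NSync}. The first is an upper bound
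on $\phi$, whose uniform version is due to \cite{PCDM}. The second is a lower
bound.

\emph{Notation:} Put $\ve{x}{y}_u:=\sum_i u_ix_iy_i$ and
$\|x\|_u^2:=\ve{x}{x}_u$. The entrywise product is written $x\bullet y$, and
$h_{[S]}:=\sum_{i\in S}h_ie^i$.

\begin{assumption}[Nonuniform ESO: Expected Separable Overapproximation]
\label{ass:ESO}
Every $p_i$ is positive, and for all $x,h\in\R^n$,
\begin{equation}\label{eq:ESO}
\E[\phi(x+h_{[\hat S]})]\le
\phi(x)+\ve{\nabla\phi(x)}{h}_p+\tfrac12\|h\|_{p\bullet w}^2 .
\end{equation}
\end{assumption}

\begin{assumption}[Strong convexity]\label{ass:SC}
There are $\gamma>0$ and $v_1,\dots,v_n>0$ such that for all $x,h\in\R^n$,
\begin{equation}\label{eq:SC}
\phi(x+h)\ge\phi(x)+\ve{\nabla\phi(x)}{h}+\tfrac{\gamma}{2}\|h\|_v^2 .
\end{equation}
\end{assumption}

In particular, $\phi$ attains its minimum $\phi^*$ at some point $x^*$.

\begin{theorem}[Richt\'arik and Tak\'a\v{c} \cite{NSync}]\label{thm:main}
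Under Assumptions~\ref{ass:ESO} and~\ref{ass:SC}, define
\begin{equation}\label{eq:Lambda}
\Lambda:=\max_i\frac{w_i}{p_iv_i}.
\end{equation}
For any $x^0\in\R^n$, $0<\epsilon<\phi(x^0)-\phi^*$ and $0<\rho<1$, the
iterates of `NSync satisfy
\begin{equation}\label{eq:K}
K\ge\frac{\Lambda}{\gamma}
\log\left(\frac{\phi(x^0)-\phi^*}{\epsilon\rho}\right)
\quad\Rightarrow\quad
\Prob(\phi(x^K)-\phi^*\le\epsilon)\ge1-\rho .
\end{equation}
In addition, $\Lambda\ge(\sum_i w_i/v_i)/\E[|\hat S|]$.
\end{theorem}

\begin{proof}
Let $\mu:=\gamma/\Lambda$, $x:=x^k$ and $d:=x^*-x$. The right-hand side of
\eqref{eq:ESO} is convex in $h$, with partial derivatives
$p_i(\nabla_i\phi(x)+w_ih_i)$, so the step $h_i=-\nabla_i\phi(x)/w_i$ of `NSync
minimizes it. Its value at \emph{any} $h$ therefore bounds
$\E[\phi(x^{k+1})\mid x^k]$ from above. Substituting $h_i=\mu d_i/p_i$ gives
\begin{equation}\label{eq:chain}
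\E[\phi(x^{k+1})\mid x^k]-\phi(x)
\;\le\;\mu\Big(\ve{\nabla\phi(x)}{d}
+\frac{\gamma}{2}\sum_i
\underbrace{\frac{w_i}{\Lambda p_i}}_{\le\,v_i}d_i^2\Big)
\;\overset{\eqref{eq:SC}}{\le}\;\mu\,(\phi^*-\phi(x)).
\end{equation}
Each iteration thus multiplies the nonnegative number $\E[\phi(x^k)-\phi^*]$ by
at most $1-\mu\le e^{-\mu}$. For $K$ as in \eqref{eq:K}, Markov's inequality
gives
$\Prob(\phi(x^K)-\phi^*>\epsilon)\le
e^{-\mu K}(\phi(x^0)-\phi^*)/\epsilon\le\rho$.
Finally, adding the inequalities $w_i/v_i\le\Lambda\,\Prob(i\in\hat S)$ over
$i$ gives $\sum_iw_i/v_i\le\Lambda\,\E[|\hat S|]$.
\end{proof}

\textbf{Comparison with the PL proof.}
The proof in \cite{NSync} is already short, and its passage from the
contraction to \eqref{eq:K} is essentially the one above. It also contains four
steps that are absent here:
\begin{enumerate}
\item transferring strong convexity to the auxiliary norm with weights
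$w_i/p_i$;
\item minimizing the resulting lower model, to get the PL inequality in the
dual norm with weights $p_i/w_i$;
\item evaluating the upper model at the actual step, to express the decrease in
that dual norm;
\item solving a min--max problem over a simplex, to get the lower bound on
$\Lambda$.
\end{enumerate}
The first three are replaced by the minimality of the step and one
substitution. No optimal value is computed, and no norm of the gradient
appears. The fourth is replaced by a sum.

\medskip
\textbf{Separable regularizers.}
Because it avoids the norm of the gradient, the argument also applies when the
gradient does not vanish at the solution. Let $F:=\phi+\psi$, where
$\psi(x)=\sum_i\psi_i(x_i)$ and each $\psi_i$ is proper, closed and convex. Let
$x^*$ now minimize $F$, and start from a point where $F$ is finite. Move each
sampled coordinate by the $t$ that minimizes
$\nabla_i\phi(x)t+\frac{w_i}{2}t^2+\psi_i(x_i+t)$. Adding the identity
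\[
\E[\psi(x+h_{[\hat S]})]
=\psi(x)+\sum_ip_i\big(\psi_i(x_i+h_i)-\psi_i(x_i)\big)
\]
to \eqref{eq:ESO} gives an upper model which this step minimizes. Comparing
\eqref{eq:ESO} and \eqref{eq:SC} at $h=e^i$ shows that $\gamma v_i\le w_i$, so
$\mu/p_i\le1$ by \eqref{eq:Lambda}. By convexity of each $\psi_i$, the sum
above at $h_i=\mu d_i/p_i$ is at most $\mu(\psi(x^*)-\psi(x))$. The terms
involving $\phi$ contribute at most $\mu(\phi(x^*)-\phi(x))$, as in
\eqref{eq:chain}. Hence \eqref{eq:K} holds for $F$ with the same $\Lambda$.

\section{Optimal probabilities}

The last line of the proof also identifies the case of equality. The lower
bound on $\Lambda$ is attained exactly when all $n$ added inequalities are
tight, that is, when $p_i$ is proportional to $w_i/v_i$.

\medskip
\textbf{Serial setting.}
Suppose that $|\hat S|=1$ always, and that $\nabla_i\phi$ is $w_i$-Lipschitz
along $e^i$ for each $i$. Then
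$\phi(x+h_ie^i)\le\phi(x)+\nabla_i\phi(x)h_i+\frac{w_i}{2}h_i^2$. Averaging
over $i$ shows that \eqref{eq:ESO} holds, with the same $w$, for every positive
probability vector $p$. Therefore $\Lambda$ is smallest for
\[
p_i^*=\frac{w_i/v_i}{\sum_jw_j/v_j},
\qquad\text{and then}\qquad
\Lambda=\sum_i\frac{w_i}{v_i}.
\]
This is the optimal serial method of \cite[Section 4]{NSync}.

\end{document}
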